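# When Are Integrated Fourier Features Variational? A Square-Root Law for Exact Evidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated Fourier features (IFF) speed up Gaussian process regression by inserting approximate covariances into the collapsed variational objective, which forfeits the guarantee of a lower bound. We ask when the objective is a lower bound anyway. For the squared exponential kernel with lengthscale $\ell$ and $N$ random inputs in a bounded region of $\mathbb R^D$, there is a sharp threshold: the inverse frequency spacing must exceed $2\ell\,(D!\,N)^{1/(2D)}$, whatever the width of the data. We then consider all sinusoidal features satisfying a mild conditioning assumption. For a convergent lower bound, order $\sqrt N(\log N)^{D/2}$ features are necessary and sufficient in every dimension, although polylogarithmically many suffice to approximate the likelihood. For independent features, the leading constant lies between two sphere packing bounds. IFF is asymptotically optimal among independent sinusoidal features on the line and, by a recent packing certificate, in the plane once its grid is made hexagonal.

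## 1 Introduction

Sparse variational methods for Gaussian processes (GPs) maximise a lower bound on the log marginal likelihood (Titsias, 2009). The bound holds for every vector of observations, and its slack controls the KL divergence to the true posterior. Sinusoidal features are attractive in this setting because the data can be processed once, before the hyperparameters are learnt.

Cheema and Rasmussen (2024) introduced IFF to obtain this saving for a broad class of stationary kernels. They average the Fourier transform of the process over bins of width $\varepsilon$, and approximate the resulting covariances by the midpoint rule. As they note, the objective then loses its variational interpretation, so they study its convergence instead.

However, the approximate covariances could be the exact covariances of some other inducing variables. If so, the unmodified algorithm would optimise a true evidence lower bound. We determine when this happens for the squared exponential kernel, and whether any other choice of sinusoids does better.

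Section 2 formalises the question and Section 3 discusses earlier work. Section 4 contains the results, with the longer proofs in the appendices. Our contributions are the following.

- We show that noiseless values at $N$ random inputs determine the process out to $R=(D!\,N)^{1/(2D)}$ lengthscales, and carry almost no information beyond (Theorem 4.1).
- We show that the IFF objective becomes a lower bound when $1/\varepsilon$ passes $2R$ lengthscales (Theorem 4.3).
- We give matching upper and lower bounds on the number of sinusoids in a convergent variational approximation, with sharp constants in several cases (Theorem 4.5).

## 2 Background

Let $f\sim\mathcal{GP}(0,k)$, and let $y_j$ be $f(x_j)$ plus independent Gaussian noise of fixed variance $\sigma^2>0$. We measure distance in lengthscales and set the signal variance to one, so
$$k(x,x')=e^{-|x-x'|^2/2}=\int e^{i\omega\cdot(x-x')}\gamma(\omega)\,d\omega,$$
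where $\gamma$ is the standard normal density. With $K=[k(x_i,x_j)]$, the log marginal likelihood is $\mathcal L=\log\mathcal N(y\mid0,K+\sigma^2I)$.

A set of *sinusoidal features* consists of frequencies $\omega_1,\dots,\omega_M\in\mathbb R^D$ and a positive definite matrix $K_{uu}$. The cross-covariance matrix $K_{uf}$ has columns $c(x_j)$, where
$$c_m(x)=\gamma(\omega_m)^{1/2}e^{i\omega_m\cdot x}.$$
Other normalisations can be absorbed into $K_{uu}$. We require $q(x,x')=c(x)^*K_{uu}^{-1}c(x')$ to be real. With $Q=[q(x_i,x_j)]$ and $t=\operatorname{tr}(K-Q)$, the training objective is
$$\mathfrak F=\log\mathcal N(y\mid 0,Q+\sigma^2I)-\frac{t}{2\sigma^2}.$$
We call the features *independent* if $K_{uu}$ is diagonal.

**IFF.** We allow a general lattice. Fix an invertible matrix $G$ such that the shortest nonzero vector of $G\mathbb Z^D$ has length one. IFF retains a finite subset, closed under negation, of
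$$\Lambda=\{2\pi\varepsilon\,G^{-\top}(m+\tfrac12\mathbf 1):m\in\mathbb Z^D\},$$
and sets $K_{uu}=v^{-1}I$ with $v=(2\pi\varepsilon)^D/|\det G|$. The original method has $G=I$.

Write $L=1/\varepsilon$ and call the elements of $LG\mathbb Z^D$ *periods*. Translation by a period $p$ multiplies every $c_m$ by the same sign $\varsigma(p)\in\{\pm1\}$.

**Lemma 2.1.** *For distinct inputs, the following are equivalent.*

1. *$Q\preceq K$.*
2. *There are variables $u$, jointly Gaussian with $f$, whose covariances are exactly $K_{uu}$ and $K_{uf}$.*
3. *$\mathfrak F\le\mathcal L$ for every $y$.*

*If these fail, then $\sup_y(\mathfrak F-\mathcal L)=\infty$. If they hold and $y$ is drawn from the model, then*
$$\frac t{2\sigma^2}\le\mathbb E_y[\mathcal L-\mathfrak F]\le\frac t{\sigma^2}.\tag{1}$$

*Proof.* The first two statements are equivalent by taking Schur complements. One may take $u=K_{uf}K^{-1}f(x_{1:N})$ plus independent noise.

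Put $\Sigma_K=K+\sigma^2I$ and $\Sigma_Q=Q+\sigma^2I$. Then
$$2(\mathcal L-\mathfrak F)=y^\top(\Sigma_Q^{-1}-\Sigma_K^{-1})y-\log\det(\Sigma_Q^{-1}\Sigma_K)+t/\sigma^2.$$
The quadratic form is nonnegative if $Q\preceq K$, and unbounded below otherwise. If $Q\preceq K$, then
$$0\le\log\det(\Sigma_Q^{-1}\Sigma_K)\le\operatorname{tr}\big(\Sigma_Q^{-1}(K-Q)\big)\le t/\sigma^2.$$
The trace here is the mean of the quadratic form. The remaining claims follow. ∎

We call such features *valid*. The lemma is elementary, and (1) is due to Burt et al. (2019).

## 3 Related Work

**Variational features.** For the squared exponential kernel, $O((\log N)^D)$ inducing points give a convergent bound (Burt et al., 2019). Hensman et al. (2018) construct valid sinusoidal features for Matérn kernels, using the fact that sinusoids belong to the reproducing kernel Hilbert space on an interval. That route is closed here, since the corresponding space does not even contain the constants (Steinwart et al., 2006).

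This obstruction concerns a continuum of inputs and leaves finite datasets open. The closest quantitative result we know is that of Xu and Stein (2017): for equispaced inputs on an interval, $\mathbf 1^\top K^{-1}\mathbf 1$ has order $\sqrt N$. In our terms, this limits the variance that a single feature of frequency zero can carry.

**Quadrature features.** Mutný and Krause (2018) and Barnett et al. (2024) prove exponentially small entrywise errors for Fourier quadratures of this kernel. Their estimates make $|\mathcal L-\mathfrak F|$ small for typical $y$ with polylogarithmic $M$, improving on the $O(\sqrt N)$ stated for IFF. They do not determine the sign of $K-Q$. Our square root therefore has a different origin from the one in the IFF analysis.

**Extrapolation.** Yarotsky (2013) and Karvonen and Oates (2026) show that the noiseless conditional variance decays factorially even away from the data. The latter treat arbitrary inputs on the line and product grids, and suggest that similar estimates hold for almost any design. We treat random designs in all dimensions and find the exact distance at which the decay stops. Our comparison with polynomials is related to the flat limit (Driscoll and Fornberg, 2002), but lets the degree grow at a fixed lengthscale.

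**Sphere packing.** Lattice packings enter sampling and Fourier cubature in Petersen and Middleton (1962) and Kuperberg (2006). Packing bounds for positive cubature and exponential frames are studied by Huang (2026) and in arXiv:2612.22017. The last step of Appendix C.2 is a linear programming argument of this established kind, based on Cohn and Elkies (2003). Our contribution there is to reduce validity on a finite dataset to such a problem.

## 4 Validity of Fourier Features

Fix $D$, and put
$$n=(D!\,N)^{1/D},\qquad R=\sqrt n.$$
The polynomials of degree at most $n$ form a space of dimension $(1+o(1))N$. We use three assumptions.

**A1** The inputs are $x_j=WX_j$ with $X_j\in[-1,1]^D$. Either the $X_j$ are i.i.d. with a bounded density, or $D=1$ and they are arbitrary distinct points.

**A2** The width satisfies $0<W=o(R)$. This includes every fixed domain.

**A3** The features satisfy $M\le N$ and $\|K_{uu}^{-1}\|\le e^{o(n)}$.

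The norm condition in A3 holds for IFF whenever $\varepsilon$ is bounded. It also holds for any valid independent features with $\max_m|\omega_m|=o(R)$, because $\gamma(\omega_m)[K_{uu}^{-1}]_{mm}\le1$.

All statements hold for sufficiently large $N$, almost surely in the random case. The exceptional event depends only on the $X_j$, so the features may depend on the inputs and the hyperparameters.

We write $\mathcal E$ for any quantity bounded in modulus by $e^{-\kappa n}$, uniformly in its arguments, for some constant $\kappa>0$. It absorbs factors $e^{o(n)}$, including powers of $N$. The centred ball of radius $r$ is $B_r$, with volume $|B_r|$.

### 4.1 The extrapolation horizon

Define
$$g_a(s)=(2/\pi)^{D/4}e^{-|s-a|^2},\qquad V=\operatorname{span}_{\mathbb C}\{g_{x_1},\dots,g_{x_N}\}\subset L^2(\mathbb R^D).$$
Then $\langle g_a,g_{a'}\rangle=k(a,a')$, so the variance of $f(a)$ given $f(x_{1:N})$ is $\operatorname{dist}(g_a,V)^2$. Write $\|h\|$ for the $L^2$ norm and $\|h\|_*=\|h\|+\|h\|_1$.

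**Theorem 4.1.** *Assume A1 and A2, and fix $\delta\in(0,1)$.*

*(a) Every $h\in V$ satisfies $\|h\,1_{|s|>(1+\delta)R}\|_*\le\mathcal E\|h\|$.*

*(b) For every $|a|\le(1-\delta)R$, there is $h\in V$ with $\|g_a-h\|_*\le\mathcal E$.*

*In particular, the variance of $f(a)$ given $f(x_{1:N})$ is at most $\mathcal E$ for $|a|\le(1-\delta)R$, and at least $1-\mathcal E$ for $|a|\ge(1+\delta)R$.*

The proof is in Appendices A and B. It shows that $V$ lies, up to exponentially small errors, between the spans of the Hermite functions of degree at most $(1-\delta)n$ and $(1+\delta)n$.

Validity on the data consequently propagates to the whole horizon. To state this, put
$$\tilde h(\omega)=\int h(s)e^{i\omega\cdot s}ds,\qquad Sh=(2\pi)^{-D/2}\big(\tilde h(\omega_m)\big)_{m\le M},\qquad \|h\|_u=|K_{uu}^{-1/2}Sh|.$$
Since $Sg_a=c(a)$, validity means that $\|h\|_u\le\|h\|$ for all $h\in V$. Under A3,
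$$\|h\|_u\le e^{o(n)}\|h\|_1\quad\text{for all }h\in L^1.\tag{2}$$
For a complex measure $\nu$ with total variation $\|\nu\|_1$, set $g_\nu=\int g_a\,d\nu(a)$. The quadratic forms of $k$ and $q$ at $\nu$ are
$$k[\nu]=\|g_\nu\|^2=\int|\tilde\nu|^2\gamma,\qquad q[\nu]=\|g_\nu\|_u^2.$$

**Lemma 4.2.** *Assume A1–A3, and fix $\delta\in(0,1)$. If the features are valid, every $\nu$ supported in $B_{(1-\delta)R}$ satisfies*
$$q[\nu]\le k[\nu]+\mathcal E\|\nu\|_1^2.$$

*Proof.* Distance to $V$ in $\|\cdot\|_*$ is a seminorm, so Theorem 4.1(b) gives $h\in V$ with $\|g_\nu-h\|_*\le\mathcal E\|\nu\|_1$. Validity and (2) give $\|g_\nu\|_u\le\|g_\nu\|+\mathcal E\|\nu\|_1$. Square this and use $\|g_\nu\|\le\|\nu\|_1$. ∎

### 4.2 The threshold

**Theorem 4.3.** *Assume A1 and A2, and fix $\delta\in(0,1)$. Let the IFF frequencies have indices $|m_d|\le J$, where $1\le J=o(n)$, so that the enclosing grid has $o(N)$ points.*

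*(a) If $1/\varepsilon\ge(2+\delta)R$, the features are valid. Thus $\mathfrak F\le\mathcal L$ for every $y$.*

*(b) If $\delta\le1/\varepsilon\le(2-\delta)R$ and $q(0,0)\ge\frac12+\delta$, then $\sup_y(\mathfrak F-\mathcal L)=\infty$.*

The condition on $q(0,0)$ says that the features carry more than half of the prior variance.

*Proof.* A3 holds in both cases.

(a) Take $h\in V$ with $\|h\|=1$. Set $\rho=(1+\delta/4)R$ and $h_1=h1_{B_\rho}$. Since $2\rho<L$, the ball $B_\rho$ lies in the Voronoi cell $F$ of the period lattice, which has volume $(2\pi)^D/v$.

The functions $|F|^{-1/2}e^{-i\omega_m\cdot s}$ are orthonormal in $L^2(F)$. Let $T$ be the projection of $h_1$ onto their span. Then
$$\|h_1\|_u^2=\|T\|_{L^2(F)}^2=\langle h_1,T\rangle\le\|T\|_{L^2(B_\rho)}.\tag{3}$$

We show that $T$ must have some mass outside the ball. The Turán–Nazarov inequality (Nazarov, 1994) states that a sum $P$ of $l$ exponentials with real frequencies satisfies
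$$\sup_{[0,1]}|P|\le(C/|E|)^{l-1}\sup_E|P|$$
for measurable $E\subset[0,1]$. Given a subinterval $I$, take $E$ to be the part of $I$ on which $|P|^2$ is at most twice its mean over $I$. Then $|E|\ge|I|/2$, so $\int_0^1|P|^2\le C_I^{\,l}\int_I|P|^2$.

The function $|T|$ is periodic. In the coordinates $(LG)^{-1}s$, the complement of $B_\rho$ in the unit torus contains a fixed cube, because $2\rho/L\le(2+\delta/2)/(2+\delta)<1$. Applying the last inequality in each coordinate gives
$$\|T\|^2_{L^2(F\setminus B_\rho)}\ge e^{-CJ}\|T\|^2_{L^2(F)}.$$
With (3), this yields $\|h_1\|_u\le(1-e^{-CJ})^{1/2}$. Theorem 4.1(a) and (2) now give
$$\|h\|_u\le1-\tfrac12e^{-CJ}+\mathcal E,$$
which is at most one because $J=o(n)$.

(b) Suppose the features are valid. Some multiple $p$ of a shortest period has $(1-\delta/2)R\le|p|\le(2-\delta)R$. Let $\nu$ have mass $1$ at $p/2$ and mass $\varsigma(p)$ at $-p/2$. Then $q[\nu]=4q(0,0)\ge2+4\delta$, while $k[\nu]=2+\mathcal E$. This contradicts Lemma 4.2, so Lemma 2.1 gives the claim. ∎

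**Remark 4.4.** If the inputs instead form a product grid with $N^{1/D}$ points per axis, and $G=I$, the threshold is $2N^{1/(2D)}$. For (a), enlarge the frequency set to a symmetric product grid and take Kronecker products of the one-dimensional inequalities. For (b), restrict to one line of inputs, noting that the proof used only A3 and periodicity up to sign.

### 4.3 Convergence

We now count the features needed for a bound that is both valid and tight. Define
$$M_N=\frac{|B_R|\,|B_{\sqrt{2\log N}}|}{(2\pi)^D}=\frac{\sqrt{D!\,N}}{\Gamma(1+D/2)^2}\Big(\frac{\log N}2\Big)^{D/2}.$$
The packing density of $G\mathbb Z^D$ is $\Delta_G=|B_{1/2}|/|\det G|$. The Cohn–Elkies upper bound on packing density is
$$\Delta_{\rm LP}=\inf_H\frac{|B_{1/2}|\,H(0)}{\tilde H(0)}.\tag{4}$$
Here $H$ ranges over real, continuous, integrable functions such that $H(s)\le0$ for $|s|\ge1$, $\tilde H$ is nonnegative and integrable, and $\tilde H(0)>0$.

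**Theorem 4.5.** *Assume A1 and A2.*

*(a) For every $G$ and $\delta>0$, IFF with a spherical frequency cutoff can be made valid, with $\mathbb E_y[\mathcal L-\mathfrak F]\to0$, using*
$$M\le(1+\delta)M_N/\Delta_G.$$
*With an explicit dense $K_{uu}$, the same holds for $M\le(1+\delta)2^{-D}M_N/\Delta_G$. Both constructions satisfy A3.*

*(b) Any valid sinusoidal features satisfying A3 and $\mathbb E_y[\mathcal L-\mathfrak F]\le N^{o(1)}$ have*
$$M\ge(1-o(1))\,2^{-D}M_N.$$

*(c) If the features in (b) are independent, then*
$$M\ge(1-o(1))\,M_N/\Delta_{\rm LP}.$$

*Proof.* Parts (a) and (c) are proved in Appendix C. For (b), we build a filter that passes every feature unchanged but passes little of the prior. We bound it by the rearrangement argument of Li and Yau (1983).

Fix $\delta\in(0,1)$, let $U=B_{(1-\delta)R/2}$, and define $\Omega$ by $|B_\Omega||U|=(2\pi)^DM$. Let $(\varphi_l)$ be an orthonormal basis for the span of the functions $e^{-i\omega_m\cdot s}$ in $L^2(U)$, extended by zero. Set
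$$\chi=|U|^{-1}\sum_l|\tilde\varphi_l|^2.$$
Bessel's inequality gives $0\le\chi\le1$, with $\chi(\omega_m)=1$ for every $m$. Plancherel's theorem gives $\int\chi\le|B_\Omega|$.

Moreover, $\chi$ is the transform of $|U|^{-1}\sum_l\varphi_l*\overline{\varphi_l(-\,\cdot)}$. This function is supported in $B_{(1-\delta)R}$ and has $L^1$ norm at most $M$. Let $\nu$ be its translate by $x_j$, which is supported in $B_{(1-\delta/2)R}$ by A2. Since $\int c\,d\nu=c(x_j)$, Lemma 4.2 gives
$$q(x_j,x_j)=q[\nu]\le\int\chi^2\gamma+\mathcal E\le\int_{B_\Omega}\gamma+\mathcal E.\tag{5}$$
The last step uses $0\le\chi^2\le1$, $\int\chi^2\le|B_\Omega|$ and the radial monotonicity of $\gamma$.

Averaging over $j$ and using (1), we get $\int_{|\omega|>\Omega}\gamma\le N^{-1+o(1)}$. Hence $\Omega^2\ge(2-o(1))\log N$. Substitute this into the definition of $\Omega$ and let $\delta\to0$. ∎

**Remark 4.6.** Inequality (5) also gives $q(x_j,x_j)\le CM/\sqrt N+\mathcal E$. So under A3, a valid approximation with $o(\sqrt N)$ sinusoids explains a vanishing fraction of the prior variance.

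**Remark 4.7.** For $D=1$, the function $H(s)=(1-|s|)_+$ gives $\Delta_{\rm LP}=\Delta_G=1$. For $D=2$, a computer-assisted preprint (OpenAI, 2026) proves that $\Delta_{\rm LP}=\pi/(2\sqrt3)$, the hexagonal packing density. The minimal numbers of features under A3 are therefore asymptotic to the following values. Only the last row uses that preprint.

| Setting | Minimal $M$ | Attained by |
|---|---|---|
| $D=1$, any $K_{uu}$ | $\frac{\sqrt2}{\pi}\sqrt{N\log N}$ | Appendix C.1 |
| $D=1$, independent | $\frac{2\sqrt2}{\pi}\sqrt{N\log N}$ | IFF |
| $D=2$, independent | $\frac{\sqrt6}{\pi}\sqrt N\log N$ | IFF on a hexagonal lattice |

### 4.4 Choosing the approximation parameters

**Choosing $\varepsilon$.** Cheema and Rasmussen take $1/\varepsilon$ just above the width of the data. On a fixed domain, this choice is eventually invalid once the features carry most of the prior variance. In the original units, it suffices to take $1/\varepsilon\ge(2+\delta)\ell_{\max}R$. Our estimates use only an upper bound on $W/R$, so this gives validity simultaneously for all lengthscales in a fixed interval $[\ell_{\min},\ell_{\max}]$.

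**Choosing the frequencies.** The cutoff should be a ball of radius slightly above $\sqrt{2\log N}/\ell$. In the plane, the construction on a square lattice uses $2/\sqrt3$ times as many features as on a hexagonal one.

**Choosing $M$.** At a given lengthscale, $M_N$ depends on neither $\ell$, the input density nor the width of the data. A longer lengthscale narrows the spectrum and widens the horizon by the same factor.

### 4.5 Limitations

Invalid features can still be accurate. If $\|K-Q\|\le\eta$, then $|\mathcal L-\mathfrak F|\le\eta\,(N/\sigma^2+|y|^2/(2\sigma^4))$. For an accurate quadrature, large violations therefore need very large $y$. Our results measure the cost of an exact variational interpretation.

The results are asymptotic, and we report no experiments. They cover only the squared exponential kernel, and not widths comparable to $R$. For dense $K_{uu}$ and $D\ge2$, our constants differ by the packing density.

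Some restriction like A3 is needed for the lower bounds. By Kronecker's theorem, a combination of two sinusoids of enormous frequency can approximate any vector on generic inputs.

## 5 Conclusions

The IFF objective is a true evidence lower bound once its period exceeds the diameter of the region that noiseless data would determine. For the squared exponential prior, this region has volume of order $\sqrt N$ in every dimension. That volume sets the cost of all well-conditioned variational methods built from sinusoids, and IFF attains the optimal order. It remains open to find the horizon for other analytic kernels, such as the rational quadratic.

## A Polynomials on the Inputs

Let $\mathcal P_l$ be the real polynomials of degree at most $l$, with dimension $d_l=\binom{l+D}D$. Write $\|P\|_\infty$ for the supremum over $[-1,1]^D$, and $|P|_1$ for the sum of the absolute values of the coefficients. Expansion in products of Chebyshev polynomials gives $|P|_1\le C^l\|P\|_\infty$ for $P\in\mathcal P_l$.

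The first lemma controls all subsets of the inputs at once. Its proof is a sample compression argument in the style of Floyd and Warmuth (1995).

**Lemma A.1.** *Let the $X_j$ be i.i.d. with bounded density, and fix $\eta\in(0,\frac12)$. There is a constant $A$ such that, almost surely for large $N$, the following holds. For every subset $Y$ of $m$ of the points, every $l\ge1$ with $d_l\le(1-\eta)m$, and every $P\in\mathcal P_l$,*
$$\|P\|_\infty\le(eN/m)^{Al}\max_Y|P|.$$

*Proof.* The inequality of Brudnyi and Ganzburg (1973) states that
$$\|P\|_\infty\le(4D\,2^D/|E|)^l\sup_E|P|$$
for measurable $E\subset[-1,1]^D$. So for a fixed $P$ with $\|P\|_\infty>T^l$, we have $\mathbb P(|P(X_1)|\le1)\le C_0/T$.

Almost surely, interpolation from $\mathcal P_l$ is uniquely solvable on any $d_l$ of the points. Fix $l$ and the indices of $Y$. The set $\{P\in\mathcal P_l:\max_Y|P|\le1\}$ is a compact polytope, so $\|P\|_\infty$ is maximised at a vertex. Each vertex interpolates signs $\pm1$ at some $d_l$ points of $Y$. There are at most $3^m$ choices of these indices and signs.

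Fix one choice and condition on its points, which determines $P$. If $\|P\|_\infty>T^l$, the probability that $|P|\le1$ at all the remaining points of $Y$ is at most $(C_0/T)^{\eta m}$, provided $T\ge C_0$.

Take $T=(eN/m)^A$. There are at most $(eN/m)^m$ subsets of size $m$ and at most $2^m$ values of $l$. For large $A$, the probability of a failure at size $m$ is therefore at most
$$\big(6C_0^\eta(eN/m)^{1-A\eta}\big)^m\le\big(m/(eN)\big)^m.$$
The sum over $2\le m\le N$ is $O(N^{-2})$, and the Borel–Cantelli lemma applies. ∎

**Lemma A.2.** *In the same setting, fix $\delta>0$. For each $j$ there is a polynomial $P_j$ of degree at most $(1+\delta)n$ with $P_j(X_i)=1_{i=j}$ and $\|P_j\|_\infty\le e^{Cn}$.*

*Proof.* We construct factors that equal one at $X_j$ and remove the other points in stages. Fix a small $\eta$. Since $d_{l+1}/d_l\to1$, there is $m_*$ with the following property. For $m\ge m_*$, the largest $l$ with $d_l\le(1-\eta)m$ satisfies $l\ge1$ and $d_l-1\ge(1-2\eta)m$.

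Let $Y_0$ contain all points except $X_j$. Given $Y_i$ of size $m_i\ge m_*$, let $l_i$ be the degree just described. Choose $d_{l_i}$ points of $Y_i$ maximising the absolute Vandermonde determinant. By Cramer's rule, their Lagrange polynomials are bounded by one on $Y_i$.

These polynomials sum to one, so one of them has modulus at least $1/m_i$ at $X_j$. Normalise it to equal one there. By Lemma A.1, this factor has supremum norm at most $m_i(eN/m_i)^{Al_i}$. Remove its zeros from $Y_i$ to obtain $Y_{i+1}$, so that $m_{i+1}\le2\eta m_i$.

Since $l_i^D/D!\le d_{l_i}\le m_i$, we have $l_i\le n(m_i/N)^{1/D}$. The total degree is thus at most $n/(1-(2\eta)^{1/D})$, which is below $(1+\delta/2)n$ for small $\eta$. The logarithm of the product of the norms is at most
$$\sum_i\log m_i+An\sum_i(m_i/N)^{1/D}\log(eN/m_i)=O(n).$$

Fewer than $m_*$ points remain. With probability $1-O(N^{-2})$, all pairwise distances exceed $N^{-4}$. Each remaining point can then be removed by a linear factor of norm $O(N^4)$. Take $P_j$ to be the product of all the factors. ∎

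**Lemma A.3.** *Assume A1, fix $\delta\in(0,1)$, and put $m_\pm=\lfloor(1\pm\delta)n\rfloor$. There is a constant $C$ with the following properties.*

*(i) For each multi-index $\alpha$ with $|\alpha|>m_+$, some $P\in\mathcal P_{m_+}$ with $|P|_1\le C^{|\alpha|}$ satisfies $P(X_j)=X_j^\alpha$ for all $j$.*

*(ii) For each $|\beta|\le m_-$, there are weights $b_j$ such that $\sum_jb_jX_j^\alpha$ equals $1_{\alpha=\beta}$ for $|\alpha|\le m_-$, and has modulus at most $C^{|\alpha|}$ for $|\alpha|>m_-$.*

*Proof.* Consider random inputs first. For (i), take $P=\sum_jX_j^\alpha P_j$ with $P_j$ from Lemma A.2.

For (ii), note that $d_{m_-}/N\to(1-\delta)^D$. Lemma A.1, applied to the whole sample with $\eta=\delta/2$, bounds the coefficient of $X^\beta$ in any $P\in\mathcal P_{m_-}$ by $e^{Cn}\max_j|P(X_j)|$. By the Hahn–Banach theorem, that coefficient equals $\sum_jb_jP(X_j)$ for weights with $\sum_j|b_j|\le e^{Cn}$. This proves (ii).

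For distinct points on the line, $n=N$. The divided differences of $X^r$ of order $l$ have modulus at most $\binom rl$. By Newton's formula, the interpolant $P\in\mathcal P_{N-1}$ of $X^r$ satisfies $|P|_1\le\sum_l\binom rl2^l\le3^r$. This gives (i). It also gives (ii), with the weights that extract the coefficient of $X^\beta$ from the interpolant. ∎

## B The Extrapolation Horizon

We prove Theorem 4.1. We may assume $\delta\le\frac12$.

Let $e_\alpha$ be the orthonormal Hermite functions, scaled so that $e_0=g_0$. Their generating function gives
$$g_a=e^{-|a|^2/2}\sum_\alpha\frac{a^\alpha}{\sqrt{\alpha!}}\,e_\alpha.\tag{6}$$
So $V$ consists of the functions whose Hermite coefficients have the form
$$h_\alpha=\frac{W^{|\alpha|}}{\sqrt{\alpha!}}\sum_jb_jX_j^\alpha,\qquad b\in\mathbb C^N.\tag{7}$$

For $0<\tau\le1$, put $\|h\|_{(\tau)}^2=\sum_\alpha e^{2\tau|\alpha|}|h_\alpha|^2$. Mehler's formula states that $\sum_\alpha e^{-2\tau|\alpha|}e_\alpha(s)^2=C_\tau^2e^{-2|s|^2\tanh\tau}$. By the Cauchy–Schwarz inequality,
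$$|h(s)|\le C_\tau e^{-|s|^2\tanh\tau}\|h\|_{(\tau)},\qquad\text{so}\qquad\|h\|_*\le C'_\tau\|h\|_{(\tau)}.\tag{8}$$

Apply Lemma A.3 with $\delta/2$ in place of $\delta$, obtaining $m_\pm$ and $C$. Consider multi-indices with $r=|\alpha|$ and $l=|\beta|$ in either of the ranges
$$l\le m_+,\ \ r>(1+\delta)n,\qquad\text{or}\qquad l\le(1-\delta)n,\ \ r>m_-.$$
In both, $r-l\ge\delta r/4$, $\beta!\le(2n)^l$ and $\alpha!\ge r!/D^r\ge(n/(2eD))^r$. By A2, for large $N$,
$$C^rW^{r-l}\sqrt{\beta!/\alpha!}\le\big(C'(W/R)^{\delta/4}\big)^r\le e^{-2r}.\tag{9}$$

**Proof of (a).** Let $h\in V$ and $|\alpha|>(1+\delta)n$. Lemma A.3(i) and (7) express $h_\alpha$ as a combination of the $h_\beta$ with $|\beta|\le m_+$. By (9), $|h_\alpha|\le e^{-2|\alpha|}\|h\|$. Hence $\|h\|_{(\tau)}\le2e^{\tau(1+\delta)n}\|h\|$.

For $|s|>(1+\delta)R$, inequality (8) gives
$$|h(s)|\le2C_\tau\exp\Big(-|s|^2\Big(\tanh\tau-\frac\tau{1+\delta}\Big)\Big)\|h\|.$$
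Choose $\tau$ small enough that $\tanh\tau>\tau/(1+\delta)$, and integrate.

**Proof of (b).** For $|\beta|\le(1-\delta)n$, multiply the weights of Lemma A.3(ii) by $\sqrt{\beta!}\,W^{-|\beta|}$. Through (7), they define $f_\beta\in V$. The coefficients of $f_\beta-e_\beta$ vanish for $|\alpha|\le m_-$, and are otherwise bounded by $e^{-2|\alpha|}$, by (9). So $\|f_\beta-e_\beta\|_*\le\mathcal E$ by (8).

In (6), replace $e_\beta$ by $f_\beta$ for $|\beta|\le(1-\delta)n$ and discard the other terms. This gives $h\in V$. There are $O(N)$ replacements, each with coefficient of modulus at most one, so their total error is $\mathcal E$.

The discarded part has squared $(\tau)$-norm $\mathbb E[e^{2\tau Y};Y>(1-\delta)n]$, where $Y$ is Poisson with mean $|a|^2\le(1-\delta)^2n$. For $\mu>2\tau$, this is at most
$$\exp\Big((1-\delta)n\big[(1-\delta)(e^\mu-1)-\mu+2\tau\big]\Big).$$
Choosing first $\mu$ and then $\tau$ small makes the bracket negative. Inequality (8) completes the proof of (b).

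**The variance.** The bound inside the horizon follows from (b). For $|a|\ge(1+\delta)R$ and a unit vector $h\in V$, split $\langle g_a,h\rangle$ at radius $(1+\delta/2)R$. The norm of $g_a$ inside this radius is $\mathcal E$, and so is the norm of $h$ outside it, by (a). Thus the projection of $g_a$ onto $V$ has norm $\mathcal E$. ∎

## C Convergence

### C.1 The constructions

We prove Theorem 4.5(a). It suffices to obtain its bounds with $1+O(\delta)$ in place of $1+\delta$.

In both constructions, $L$ is a constant multiple of $R$, and we retain $\Lambda\cap B_\Omega$ with $\Omega^2=2(1+\delta)\log N$. Counting lattice points gives
$$M=(1+o(1))\frac{|B_\Omega|}v=(1+o(1))\frac{|B_\Omega||B_{L/2}|}{(2\pi)^D\Delta_G}.\tag{10}$$
Fix $\theta>0$ with $(1-\theta)(1+\delta)>1$. The Riemann sums $v\sum_\Lambda e^{-\theta|\omega|^2/2}$ are bounded, so the omitted spectral mass is
$$\mathcal T:=v\sum_{\omega\in\Lambda\setminus B_\Omega}\gamma(\omega)=O(e^{-(1-\theta)\Omega^2/2})=o(1/N).$$

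**Independent features.** Take $L=(2+\delta)R$. Then $J=O(\Omega L)=o(n)$, so Theorem 4.3 gives validity. Poisson summation gives
$$v\sum_{\omega\in\Lambda}\gamma(\omega)=\sum_p\varsigma(p)e^{-|p|^2/2}=1+\mathcal E,$$
where $p$ runs over the periods. Hence $t=N(\mathcal T+\mathcal E)\to0$. The claim follows from (1) and (10).

**Dense covariance.** Take $L=(1+2\delta)R$ and $\rho=(1+\delta)R$, and set
$$K_{uu}=(1+N^{-2})(\Psi+N^{-2}I),\qquad\Psi_{mm'}=(2\pi)^{-D}\int_{B_\rho}e^{i(\omega_m-\omega_{m'})\cdot s}\,ds.$$
Then A3 holds, and $q$ is real by symmetry. For $b\in\mathbb C^M$, put $T_b(s)=(2\pi)^{-D/2}\sum_mb_me^{-i\omega_m\cdot s}$. We have $b^*Sh=\int h\overline{T_b}$ and $b^*\Psi b=\int_{B_\rho}|T_b|^2$.

For a unit vector $h\in V$, split the first integral at $B_\rho$. Theorem 4.1(a) and the Cauchy–Schwarz inequality give
$$|b^*Sh|\le(b^*\Psi b)^{1/2}+\mathcal E|b|\le(b^*\Psi b+N^{-2}|b|^2)^{1/2}(1+N^2\mathcal E^2)^{1/2}\le(b^*K_{uu}b)^{1/2}.$$
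Since $b$ is arbitrary, $\|h\|_u\le1$, so the features are valid.

To bound the trace, fix an input $x$ and take $b=v\,c(x)$. Both $|b|$ and $\sup|T_b|$ are $O(1)$. By Poisson summation, $T_b$ is the truncated Fourier series of $\sum_p\varsigma(p)g_x(s+p)$.

On $B_\rho$, the terms with $p\ne0$ sum to $\mathcal E$, because $L-\rho-|x|\ge\delta R/2$. The truncation error has squared norm $\mathcal T$ on each period cell, and boundedly many cells cover $B_\rho$. Hence $\|g_x-T_b\|^2_{L^2(B_\rho)}=o(1/N)$. Since $g_x$ is negligible outside $B_\rho$,
$$\begin{aligned}(1+N^{-2})\,q(x,x)&\ge2\operatorname{Re}b^*c(x)-b^*\Psi b-N^{-2}|b|^2\\&=1-\|g_x-T_b\|^2_{L^2(B_\rho)}-O(N^{-2}).\end{aligned}$$
Thus $t\to0$, and (1) and (10) finish the proof. ∎

### C.2 The packing bound

We prove Theorem 4.5(c). For independent features, $q$ is stationary, with $q(s)=\sum_m\lambda_me^{i\omega_m\cdot s}$ and $\lambda_m>0$. By (1), $(k-q)(0)=t/N\le N^{-1+o(1)}$.

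Fix $\delta\in(0,\frac14)$. Applying Lemma 4.2 to measures with masses $1$ and $\pm1$ at $s/2$ and $-s/2$ gives
$$|(k-q)(s)|\le N^{-1+o(1)}\qquad\text{for }|s|\le2(1-\delta)R.\tag{11}$$

**Step 1: flatten the spectrum.** Put $\Omega^2=2(1-\delta)\log N$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and zero on $[0,\infty)$. Define the real even function $\psi_0$ by
$$\tilde\psi_0(\omega)=\vartheta(|\omega|-\Omega)\,\gamma(\omega)^{-1/2}.$$
Integration by parts gives
$$|\psi_0(s)|\le C\Omega^{3D}e^{\Omega^2/4}(1+|s|)^{-2D}.$$

Let $\psi=\psi_01_{B_{\delta R}}$. Since $e^{\Omega^2/4}=N^{(1-\delta)/2}$ and $R^D=\sqrt{D!\,N}$, we have $\|\psi-\psi_0\|_1=o(1)$ and $\|\psi\|_1^2\le N^{1-\delta+o(1)}$. So $\zeta=\tilde\psi^2\gamma$ satisfies
$$0\le\zeta\le1+o(1),\qquad Z:=\int\zeta\ge(1-o(1))|B_\Omega|.$$

Define the filtered kernels
$$k_1(s)=\int\zeta(\omega)e^{i\omega\cdot s}d\omega,\qquad q_1(s)=\sum_mw_me^{i\omega_m\cdot s},\qquad w_m=\lambda_m\tilde\psi(\omega_m)^2\ge0.$$
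Their difference is $E=k_1-q_1=(k-q)*\psi*\psi$. By (11), $|E(0)|\le N^{-\delta+o(1)}$. In particular,
$$\sum_mw_m=Z+o(1).\tag{12}$$

**Step 2: bound the error in $L^2$.** Let $\rho=(1-2\delta)R$, and let $\mathsf E$ be the operator on $L^2(B_\rho)$ with kernel $E(a-a')$. Its quadratic form at a unit vector $\varphi$ is $k[\varphi*\psi]-q[\varphi*\psi]$. This is at least $-\mathcal E$ by Lemma 4.2, and at most $\int|\tilde\varphi|^2\zeta\le C$.

The operator $\mathsf E$ is a positive trace-class operator minus one of rank at most $M$, so it has at most $M$ negative eigenvalues. Its Hilbert–Schmidt norm therefore satisfies
$$\int E(s)^2\,|B_\rho\cap(B_\rho+s)|\,ds=\|\mathsf E\|_{\rm HS}^2\le C\operatorname{tr}\mathsf E+\mathcal E=C|B_\rho|E(0)+\mathcal E.$$

Set $r=2(1-3\delta)R$. For $|s|\le r$, the intersection contains a ball of radius $\delta R$. Hence $\int_{B_r}E^2=o(1)$. Since $\|k_1\|^2=(2\pi)^D\int\zeta^2$, we conclude that
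$$\int_{B_r}|q_1|^2\le(1+o(1))(2\pi)^DZ.\tag{13}$$

**Step 3: apply the linear programme.** Take $H$ as in (4). We have $\tilde H\ge0$, $H\le H(0)$ everywhere, and $H\le0$ outside the unit ball. Therefore
$$\begin{aligned}r^D\tilde H(0)\sum_mw_m^2&\le r^D\sum_{m,m'}w_mw_{m'}\tilde H\big(r(\omega_m-\omega_{m'})\big)\\&=\int H(s/r)|q_1(s)|^2\,ds\;\le\;H(0)\int_{B_r}|q_1|^2.\end{aligned}$$
Combining this with (12), (13) and the Cauchy–Schwarz inequality gives
$$M\ge\frac{(\sum_mw_m)^2}{\sum_mw_m^2}\ge(1-o(1))\,\frac{|B_\Omega||B_{r/2}|}{(2\pi)^D}\cdot\frac{\tilde H(0)}{|B_{1/2}|H(0)}.$$
Let $\delta\to0$ and optimise over $H$ to obtain $M\ge(1-o(1))M_N/\Delta_{\rm LP}$. ∎
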